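\documentclass[twocolumn]{autart}

\usepackage{amsmath,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\GL}{\mathrm{GL}_n}

\begin{document}

\begin{frontmatter}

\title{Nearly Time-Optimal Memoryless Sliding Mode Control with an Unknown Square Input Matrix: Exact Conditions in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when one memoryless, time-invariant controller can stabilize the system $\dot\sigma=Bu$, where $B$ is a constant, unknown, nonsingular matrix of order $n\geq3$. For a compact uncertainty set, convex or not, global stabilization is possible if and only if no matrix of the set is a negative multiple of another and a homotopy condition holds. In that case, for each $\varepsilon>0$, one unit vector controller with a state-dependent gain drives every plant of the set to the origin within $1+\varepsilon$ times the minimum time available when $B$ is known. A scaled version of it tolerates disturbances and rates of variation of $B$ with known bounds. If the region of attraction may depend on $B$, the uncertainty set can be any countable union of compact sets, and the homotopy condition reduces to a common sign of the determinant. In particular, for odd $n\geq3$, one controller is locally finite-time stabilizing and nearly time-optimal for every $B$ with $\det B>0$. Both criteria fail for $n=2$. The results are existence theorems and do not bound the complexity of the gain. Two examples show uncertainty sets that are covered although their convex hulls contain singular matrices.
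\end{abstract}

\end{frontmatter}

\section{Introduction}

A sliding mode controller needs little information about the plant, but it does need to know in which direction the input acts~\cite{utkin}. For a scalar sliding variable governed by $\dot\sigma=bu$, the sign of $b$ is enough. Moreover, the relay $u=-\mathrm{sgn}(b\sigma)$ is time-optimal under the constraint $|u|\leq1$, whatever the magnitude of $b$.

For the multivariable system $\dot\sigma=Bu$, the available designs ask for much more. The unit vector control (UVC) $u=K\sigma/\|\sigma\|$ requires $BK$ to be Hurwitz~\cite{baida}, and the usual test for the relay $u=K\mathrm{sgn}(\sigma)$ is diagonal stability~\cite{hsu}. Coutinho, Bessa, Rodrigues, and Oliveira~\cite{coutinho} obtained linear matrix inequalities (LMIs) that produce such gains when $B$ belongs to a polytope, and they minimized a bound on the reaching time. Their conditions are sufficient, and they use one Lyapunov function for all plants. Any design of this kind also certifies the convex hull of the uncertainty set, so it fails as soon as that hull contains a singular matrix. This leaves two questions. Which uncertainty sets can a fixed sliding mode controller handle at all? How much reaching time must be lost because $B$ is unknown?

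Larger uncertainty is normally treated with memory or with an explicit dependence on time. Examples are Nussbaum gains~\cite{nussbaum}, switching among the gains of an unmixing set~\cite{martensson}, monitoring functions~\cite{oliveira2010,oliveira2014}, periodic switching functions~\cite{drakunov}, and dither signals~\cite{scheinker}. Less is known about memoryless, time-invariant feedback. Petersen~\cite{petersen} gave a sufficient condition for finite families of single-input linear systems. The closest work is that of Ho-Mock-Qai and Dayawansa~\cite{hmq-thesis,hmq}, who showed that a countable family of stabilizable systems can be made Lyapunov stable by one continuous feedback. They obtained asymptotic stability for certain planar pairs, and for larger families by letting the feedback depend on time. In discrete time, there are compact sets of stabilizable linear systems that no static feedback stabilizes~\cite{shakouri}. To the best of our knowledge, no exact criterion is available for $\dot\sigma=Bu$ in dimension three or higher.

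\textbf{Contributions}:
We answer both questions for square nonsingular input matrices of order $n\geq3$. Theorem~\ref{thm:global} characterizes the compact sets that admit a globally stabilizing memoryless law. It also shows that, whenever such a law exists, the loss of reaching time can be made arbitrarily small, for all plants and all initial conditions at once. Every polytope of nonsingular matrices is covered, and so is the set of spatial rotations by at most $\Delta$, for any $\Delta<\pi$. Theorem~\ref{thm:local} characterizes the countable unions of compact sets that admit a locally stabilizing memoryless law, with a region of attraction that may depend on the plant. In odd dimensions, only the sign of $\det B$ must be known. Proposition~\ref{prop:planar} shows that neither criterion extends to $n=2$.

The construction removes the dependence on $B$ from the time-optimal feedback in finitely many small steps, each of which adds fine spatial oscillations to the gain. This strategy is borrowed from Gromov's convex integration~\cite{gromov}. The origins of the other ingredients are indicated where they are used.

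\textbf{Organization:}
Section~\ref{sec:global} states the global problem, develops the construction, and proves the global criterion and its robustness. Section~\ref{sec:local} treats the local problem and the planar case. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes the paper.

\textbf{Notation:}
$\GL$ is the set of nonsingular real $n\times n$ matrices, $\Sph$ is the unit sphere of $\R^n$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The gradient $\nabla$ is taken with respect to the space variable only, and smooth means $C^\infty$. Two matrices are proportional if one is a real multiple of the other. For $\cB\subset\GL$, we write $\hat\cB=\{B/\|B\|:B\in\cB\}$. A vector $\zeta$ is positive on a set $S\subset\R^n$ if $\zeta^\top v>0$ for all $v\in S$.

\section{Global Unit Vector Control Design}
\label{sec:global}

Consider the system
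\begin{align}\label{eq:plant}
\dot\sigma=Bu,\qquad \sigma,u\in\R^n,
\end{align}
where $B$ is an unknown constant element of a nonempty set $\cB\subset\GL$. A \emph{memoryless law} is any measurable, locally bounded function $u(\sigma)$. Solutions are understood in the sense of Filippov~\cite{filippov}, and stability refers to all solutions. Our impossibility statements apply to every memoryless law. The laws that we construct have the form
\begin{align}\label{eq:uvc}
u=K(\sigma)\frac{\sigma}{\|\sigma\|},
\end{align}
where $K:\R^n\setminus\{0\}\to\GL$ is smooth and scaled so that $\|u\|=1$. We call them \emph{UVC laws}.

If $\|u\|\leq1$, then $B^{-1}\sigma$ moves with speed at most one. Hence, the minimum reaching time is $\|B^{-1}\sigma(0)\|$. A controller that knows $B$ attains it with
\begin{align}\label{eq:ideal}
u^*(B,\sigma)=-\frac{B^{-1}\sigma}{\|B^{-1}\sigma\|}.
\end{align}

\begin{definition}\label{def:optimal}
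A UVC law is $\varepsilon$-optimal for $B$ on a set of initial conditions if all solutions of~\eqref{eq:plant} that start in this set satisfy, for all $t\geq0$,
\begin{align}\label{eq:optimal}
\|B^{-1}\sigma(t)\|\leq\max\{0,(1+\varepsilon)\|B^{-1}\sigma(0)\|-t\}.
\end{align}
\end{definition}

Inequality~\eqref{eq:optimal} gives finite-time stability, with a reaching time of at most $1+\varepsilon$ times the minimum. It remains valid when $B$ is multiplied by a positive number, which only rescales time. We can therefore replace $\cB$ by $\hat\cB$ whenever convenient.

\begin{problem}\label{problem:global}
Determine the compact sets $\cB$ for which one memoryless law makes the origin of~\eqref{eq:plant} globally asymptotically stable for every $B\in\cB$. For these sets, determine how small $\varepsilon$ can be in~\eqref{eq:optimal}.
\end{problem}

The answer involves the following two conditions.
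\begin{itemize}
\item[(C1)] No element of $\cB$ is a negative multiple of another.
\item[(C2)] The map $u^*:\hat\cB\times\Sph\to\Sph$ is homotopic to a map that does not depend on $B$.
\end{itemize}

\begin{remark}\label{rem:conditions}
Condition (C2) holds if $\hat\cB$ can be contracted to a point inside $\GL$. It forces all determinants to have the same sign, because $u^*(B,\cdot)$ has degree $\mathrm{sgn}\det(-B)$. A compact convex set $\cB\subset\GL$ satisfies (C1), since $0\notin\cB$. It also satisfies (C2), through the contraction $(1-t)B+tB_0$ with $B_0\in\cB$. More generally, let $\cB$ be a finite union of compact convex sets whose normalizations are disjoint. Then (C2) is equivalent to a common sign of the determinant, since the matrices with a given sign form a path-connected set.
\end{remark}

\subsection{Spatial patterns and their gluing}

The mechanism behind the design can be seen with two plants. Apply one control value on a stack of thin layers, and a second value between them. Orient the layers parallel to the velocity that the first plant has inside them, and transversal to both velocities of the second plant. The first plant is captured by a layer and uses the first value. The second plant crosses the layers and uses the second value almost all the time. Thus, one function of $\sigma$ supplies different inputs to different plants.

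To extend this to a continuum of plants, fix a compact convex set $C\subset\R^q$ with nonempty interior. A matrix $L\in\R^{n\times q}$ is called \emph{admissible} if $0\notin LC$.

\begin{definition}\label{def:pattern}
A pattern is a smooth map $F:\R^n\to C$. It enforces the pair $(L,\zeta)$, with $\zeta\in\R^n$, if there is a $C^1$ function $\eta:\R^n\to\R$, bounded together with its gradient, such that
\begin{align*}
\inf_{z\in\R^n}\,(\zeta+\nabla\eta(z))^\top LF(z)>0.
\end{align*}
\end{definition}

In that case, $\zeta^\top z$ grows at a positive average rate along every solution of $\dot z=LF(z)$. The following properties are immediate. The set of pairs enforced by a pattern is open. For fixed $L$, the enforced vectors $\zeta$ are closed under sums and positive multiples. Every pattern enforces $(L,e)$ if $e$ is positive on $LC$. The constant pattern $c$ enforces $(L,\zeta)$ if $\zeta^\top Lc>0$.

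When two patterns are placed side by side, a trajectory may travel along their interface and follow neither of them. The next lemma builds an interface that prevents this. It combines grids transversal to a cone, as used by Bressan~\cite{bressan}, with functions similar to the width functions of Alberti, Cs\"ornyei, and Preiss~\cite{acp}.

\begin{lemma}\label{lem:cutoff}
Let $D$ be a closed ball contained in an open ball $U$, let $W_1,\ldots,W_r\subset\R^n\setminus\{0\}$ be compact and convex, and let $M,\rho>0$. There are smooth functions $\chi:\R^n\to[0,1]$ and $\omega_1,\ldots,\omega_r$, with compact supports in $U$, such that $\chi=1$ on $D$, $|\omega_i|\leq\rho$, and, for all $v\in W_i$,
\begin{align*}
\nabla\omega_i(x)^\top v&\geq-\rho&&\text{for all }x,\\
\nabla\omega_i(x)^\top v&\geq M&&\text{if }0<\chi(x)<1.
\end{align*}
\end{lemma}
\begin{pf}
Choose an open ball $O_0\supset D$ with closure in $U$, and a smooth $\kappa:\R^n\to[0,1]$ with compact support in $U$ and $\kappa=1$ on $O_0$. Starting from $A_0=D$, we construct increasing compact sets $A_i\subset O_0$ and decreasing open sets $O_i\supset\partial A_i$.

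Suppose that $A_{i-1}$ and $O_{i-1}$ are given. The vectors $e$ with $e^\top v>1$ for all $v\in W_i$ form a nonempty open set, which contains a basis $e_1,\ldots,e_n$. The hyperplanes $e_l^\top x\in h\mathbb{Z}$ divide $\R^n$ into closed cells. Let $A_i$ be the union of the cells that meet $A_{i-1}$. A point of $\partial A_i$ lies in one of these cells and is not interior to $A_{i-1}$, so that cell meets $\partial A_{i-1}$. Hence, for small $h>0$, we have $A_i\subset O_0$ and $\partial A_i\subset O_{i-1}$.

The set $\partial A_i$ is contained in the zero sets of finitely many affine functions $\ell$ with $\nabla\ell\in\{e_1,\ldots,e_n\}$. Define
\begin{align*}
\omega_i=2M\delta\,\kappa\sum_\ell\tanh(\ell/\delta).
\end{align*}
For $v\in W_i$, we obtain
\begin{align*}
\nabla\omega_i^\top v\geq2M\kappa\sum_\ell\mathrm{sech}^2(\ell/\delta)-a\delta\|\nabla\kappa\|,
\end{align*}
where $a$ does not depend on $\delta$. For small $\delta>0$, both bounds involving $\rho$ hold. Let $O_i$ consist of the points of $O_{i-1}$ where $\mathrm{sech}^2(\ell/\delta)>1/2$ for some $\ell$. Then $\partial A_i\subset O_i$, and $\nabla\omega_i^\top v\geq M$ on $O_i$.

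Finally, take $\chi$ equal to one on $A_r$ and compactly supported in the open set $A_r\cup O_r$. If $0<\chi(x)<1$, then $x\in O_r\subset O_i$ for all $i$.
\end{pf}

We shall glue patterns on a domain $\Omega$ with a symmetry group $\Gamma$, in three cases:
\begin{itemize}
\item $\Omega=\R^n$, and $\Gamma$ is a full-rank lattice of translations;
\item $\Omega=\R^n\setminus\{0\}$, and $\Gamma$ is generated by $x\mapsto2x$;
\item $\Omega=\R^n\setminus\{0\}$, and $\Gamma$ is trivial.
\end{itemize}
Set $w(x)=1$ in the first case and $w(x)=\|x\|$ in the others. If a function $\eta$ is invariant under $\Gamma$, so is $w\nabla\eta$.

Let $\Theta$ be a metric space of parameters. A set $\Xi\subset\Theta\times\Omega$ is \emph{proper} if it is invariant and $\Xi\cap(\Theta\times E)$ is compact for every compact $E\subset\Omega$. We write $\Xi_y=\{\theta:(\theta,y)\in\Xi\}$. A \emph{corrector} is an invariant function $\eta:\Theta\times\Omega\to\R$ such that $\eta$ and $\nabla\eta$ are continuous.

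\begin{lemma}\label{lem:gluing}
Let $\Xi$ be proper. Let $L$ and $\zeta$ be continuous on $\Theta\times\Omega$, with $L$ admissible and with $L$ and $w\zeta$ invariant. Assume that, for each $y\in\Omega$, one pattern enforces $(L(\theta,y),\zeta(\theta,y))$ for all $\theta\in\Xi_y$. Then, for every $\rho>0$, there are a smooth invariant map $F:\Omega\to C$ and a corrector $\eta$ such that $|\eta|\leq\rho$ and
\begin{align}\label{eq:glued}
(\zeta+\nabla\eta)^\top LF>0\quad\text{on }\Xi.
\end{align}
\end{lemma}
\begin{pf}
\emph{Local data.} Fix $y$ and its pattern $F_y$. By Definition~\ref{def:pattern}, continuity, and the compactness of $\Xi_y$, there are an open ball $U$ centered at $y$, a number $\mu>0$, and finitely many triples $(\pi_i,\eta_i,W_i)$ with the following properties. The functions $\pi_i:\Theta\to[0,1]$ are continuous, their sum is at most one, and it equals one near $\Xi_y$. The functions $\eta_i$ are bounded with bounded gradients. The sets $W_i\subset\R^n\setminus\{0\}$ are compact and convex. If $\pi_i(\theta)>0$ and $x\in U$, then $L(\theta,x)C\subset W_i$ and, for all $z\in\R^n$,
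\begin{align*}
w(x)(\zeta(\theta,x)+\nabla\eta_i(z))^\top L(\theta,x)F_y(z)\geq\mu.
\end{align*}
Since $\Xi$ is proper, we can shrink $U$ so that $\sum_i\pi_i=1$ on $\Xi_x$ for all $x\in U$. We also make $U$ disjoint from its other images under $\Gamma$, and of radius at most $\|y\|/4$ if $\Omega=\R^n\setminus\{0\}$.

Select such balls $U_j$, $j=1,2,\ldots$, so that the images under $\Gamma$ of the concentric closed balls $D_j$ of half the radius cover $\Omega$. Finitely many suffice in the first two cases. In the third, take finitely many for each annulus $2^k\leq\|y\|\leq2^{k+1}$. The sets $\Gamma U_j$ form a locally finite cover, and each set $J_j=\{l:\Gamma U_l\cap\Gamma U_j\neq\emptyset\}$ is finite. The data of $U_j$ carry the index $j$, and functions on $U_j$ are extended invariantly to $\Gamma U_j$.

For scales $\lambda_j>0$ to be chosen last, define on $U_j$
\begin{align*}
f_j(x)&=F_j(x/\lambda_j),\\
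g_j(\theta,x)&=\lambda_j\sum_i\pi_{ji}(\theta)\,\eta_{ji}(x/\lambda_j).
\end{align*}
At the points of $\Xi$ with $x\in\Gamma U_j$, and for all $c\in C$,
\begin{align}
w(\zeta+\nabla g_j)^\top Lf_j&\geq\mu_j,\label{eq:pure}\\
w(\zeta+\nabla g_j)^\top Lc&\geq-M_j,\label{eq:mixed}
\end{align}
where $\mu_j,M_j>0$ do not depend on $\lambda_j$.

\emph{Interfaces.} Put
\begin{align*}
\rho_j&=2^{-j-2}\min\{\rho,\min_{l\in J_j}\mu_l\},\\
M_j'&=\max_{l\in J_j}(M_l+\mu_l).
\end{align*}
Apply Lemma~\ref{lem:cutoff} to $D_j$, $U_j$, and the sets $W_{ji}$. Since $w$ is bounded above and away from zero on $U_j$, we obtain $\chi_j$ and $\omega_j=\sum_i\pi_{ji}(\theta)\omega_{ji}(x)$ such that $|\omega_j|\leq\rho_j$ and, on $\Xi$ and for all $c\in C$,
\begin{align}\label{eq:width}
w\nabla\omega_j^\top Lc\geq
\begin{cases}
M_j'&\text{if }0<\chi_j<1,\\
-\rho_j&\text{otherwise.}
\end{cases}
\end{align}
Both functions are set to zero outside $\Gamma U_j$. The functions $\psi_j=\chi_j\prod_{l<j}(1-\chi_l)$ form a smooth invariant partition of unity. Now choose $\lambda_j$ so small that $|g_j|\leq\rho_j$, and that $w|g_j\nabla\psi_j^\top Lc|\leq\rho_j$ on $\Xi$ for all $c\in C$. Define
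\begin{align*}
F=\sum_j\psi_jf_j,\qquad\eta=\sum_j(\psi_jg_j+\omega_j).
\end{align*}
Then $F$ takes values in $C$, and $|\eta|\leq\rho$.

\emph{Verification.} At a point $(\theta,x)\in\Xi$, we have
\begin{multline*}
w(\zeta+\nabla\eta)^\top LF=\sum_j\psi_jw(\zeta+\nabla g_j)^\top LF\\
+\sum_jw\nabla\omega_j^\top LF+\sum_jwg_j\nabla\psi_j^\top LF.
\end{multline*}
Only the indices with $x\in\Gamma U_j$ contribute. Over these indices, let $\mu_*=\min\mu_j$ and $M_*=\max M_j$, and notice that $\sum\rho_j\leq\mu_*/4$. If every $\chi_j(x)$ is zero or one, then some $\psi_j(x)=1$, and the first sum is at least $\mu_*$ by~\eqref{eq:pure}. Otherwise, the first sum is at least $-M_*$ by~\eqref{eq:mixed}, and one term of the second is at least $M_*+\mu_*$ by~\eqref{eq:width}. In both cases, the remaining terms add up to at least $-\mu_*/2$. This proves~\eqref{eq:glued}.
\end{pf}

The first use of Lemma~\ref{lem:gluing} is to stack patterns in layers with normal $\xi$.

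\begin{lemma}\label{lem:layers}
Let $F_1,\ldots,F_p$ be patterns, let $\xi\neq0$, and let $\alpha_1,\ldots,\alpha_p>0$ have sum less than one. Consider finitely many quadruples $(\cL,\zeta,\beta,j)$, where $\cL$ is a compact set of admissible matrices, $\zeta\in\R^n$, $\beta\in\R$, and $1\leq j\leq p$. Assume that, for each quadruple and each $L\in\cL$, all $p$ patterns enforce $(L,\zeta)$, and $F_j$ enforces $(L,\zeta+\beta\xi)$. Then one pattern enforces $(L,\zeta+\alpha_j\beta\xi)$ for all the quadruples and all $L\in\cL$.
\end{lemma}
\begin{pf}
Choose continuous functions $\varphi_j:\R\to[0,1]$ of period one, with disjoint supports and means $\alpha_j$. Choose a lattice $\Gamma$ on which $\xi^\top x$ takes integer values. Let $\Theta$ be the disjoint union of the sets $\cL$, one for each quadruple, and let $\Xi=\Theta\times\R^n$. On the part belonging to a quadruple, consider the field
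\begin{align*}
\zeta+\beta\varphi_j(\xi^\top x)\xi.
\end{align*}
At a given $y$, at most one $\varphi_l(\xi^\top y)$ is nonzero. By convexity, $F_l$ enforces all the resulting pairs at $y$. If all $\varphi_l$ vanish there, any of the patterns does. Hence, Lemma~\ref{lem:gluing} applies. The field above differs from $\zeta+\alpha_j\beta\xi$ by the gradient of a periodic function, which we add to the corrector. By periodicity, the left-hand side of~\eqref{eq:glued} has a positive infimum in $x$.
\end{pf}

\subsection{Selection of the control value by the plant}

We now show that one pattern can do for a whole family what constant inputs do for its members separately. We begin with finite families. This is the only step that uses $n\geq3$.

\begin{lemma}\label{lem:finite}
Let $n\geq3$, and let $L_1,\ldots,L_N$ be admissible matrices of rank $n$, no two of them proportional. Let $c_j\in C$, and let $Z_j\subset\R^n$ be finite sets with $\zeta^\top L_jc_j>0$ for all $\zeta\in Z_j$. Then one pattern enforces $(L_j,\zeta)$ for all $j$ and all $\zeta\in Z_j$.
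\end{lemma}
\begin{pf}
\emph{General position.} For $i\neq j$, there is $c\in\R^q$ such that $L_ic$ and $L_jc$ are independent. Indeed, suppose not, and let $E$ be a right inverse of $L_i$. Every nonzero vector is an eigenvector of $L_jE$, so $L_jE=aI$. For $z\in\ker L_i$, the vector $L_j(z+Ev)=L_jz+av$ is parallel to $v$ for all $v\neq0$, so $L_jz=0$. Thus $L_j=aL_i$, a contradiction.

Since $L_j$ has rank $n\geq3$, there is then also $c'$ such that $L_ic$, $L_jc$, and $L_jc'$ are independent. Introduce one more point $c_0\in C$. By a small perturbation of $c_0,\ldots,c_N$ inside $C$, we can keep the hypothesis and arrange that the lists
\begin{align}\label{eq:generic}
(L_ic_i,\,L_ic_0),\qquad(L_ic_i,\,L_jc_i,\,L_jc_l)
\end{align}
are linearly independent whenever $j\neq i$ and $l\neq i$, with $i,j\geq1$ and $l\geq0$. This is possible because each requirement fails only on a proper algebraic subset.

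\emph{Attainable lists.} Call a list $(S_1,\ldots,S_N)$ of finite subsets of $\R^n$ attainable if, given finitely many pairs $(L_j,\zeta)$ with $\zeta$ positive on $S_j$, one pattern enforces all of them. We prove by induction on $i$ that the list of singletons
\begin{align}\label{eq:list}
(L_1c_1,\ldots,L_ic_i,L_{i+1}c_0,\ldots,L_Nc_0)
\end{align}
is attainable. The constant pattern $c_0$ settles $i=0$, and the case $i=N$ gives the lemma.

Let $(b_1,\ldots,b_N)$ be the list for $i-1$, and put $a_j=L_jc_i$. For a set $J$ of indices not containing $i$, define
\begin{align*}
S_j^J=\begin{cases}
\{a_i\}&\text{if }j=i,\\
\{b_j\}&\text{if }j\in J,\\
\{a_j,b_j\}&\text{otherwise.}
\end{cases}
\end{align*}
The constant pattern $c_i$ shows that $S^\emptyset$ is attainable. When $J$ contains all indices except $i$, the list $S^J$ is~\eqref{eq:list}. Hence, it suffices to pass from $J$ to $J\cup\{k\}$, where $k\notin J\cup\{i\}$.

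By~\eqref{eq:generic}, there is $\xi$ with
\begin{align*}
\xi^\top a_i=0,\quad\xi^\top b_i\neq0,\quad\xi^\top a_k>0,\quad\xi^\top b_k>0.
\end{align*}
Consider finitely many pairs $(L_j,\zeta)$ with $\zeta$ positive on $S_j^{J\cup\{k\}}$. We assign to each one a quadruple for Lemma~\ref{lem:layers}, with $p=2$.
\begin{itemize}
\item If $j\neq i,k$, take $(\{L_j\},\zeta,0,1)$.
\item If $j=i$, choose $m$ with $(\zeta+m\xi)^\top b_i>0$, and take $(\{L_i\},\zeta+m\xi,-m/\alpha_1,1)$.
\item If $j=k$, choose $m$ with $\zeta+m\xi$ positive on $\{a_k,b_k\}$, and take $(\{L_k\},\zeta+m\xi,-m/\alpha_2,2)$.
\end{itemize}
In all cases, the second entry is positive on $S_j^J\cup\{b_j\}$. In the second case, the shifted vector $\zeta+m(1-1/\alpha_1)\xi$ is positive on $\{a_i\}$ for every $\alpha_1>0$. In the third case, $\zeta+m(1-1/\alpha_2)\xi$ is positive on $\{b_k\}$ if $\alpha_2<1$ is close enough to one. Fix such an $\alpha_2$ for all the pairs, and fix $0<\alpha_1<1-\alpha_2$.

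The attainability of $S^J$ now supplies a pattern $F_1$, and that of $(b_1,\ldots,b_N)$ supplies a pattern $F_2$, which satisfy the hypothesis of Lemma~\ref{lem:layers}. The resulting pattern enforces all the given pairs.
\end{pf}

To pass to compact families, we use layers as one-way valves: a single layer that a plant crosses only forward prevents it from drifting backward. Related mechanisms appear in the interleaved feedbacks of~\cite{hmq} and in the periodic switching function of~\cite{drakunov}.

\begin{proposition}\label{prop:selection}
Let $n\geq3$, and let $\cL$ be a compact set of admissible matrices of rank $n$, no two of them proportional. Let $\zeta:\cL\to\R^n$ be continuous, with
\begin{align*}
\max_{c\in C}\,\zeta(L)^\top Lc>0,\qquad\forall L\in\cL.
\end{align*}
Then one pattern enforces $(L,\zeta(L))$ for all $L\in\cL$.
\end{proposition}
\begin{pf}
Let $c(L)$ be a maximizer. By compactness, there is $\rho>0$ such that $z^\top Lc(L)>0$ whenever $L\in\cL$ and $\|z-\zeta(L)\|\leq\rho$. Cover $\cL$ by finitely many nonempty compact subsets with two properties. First, $\zeta$ maps each subset into a simplex of diameter at most $\rho$. Second, for each subset there is one vector $e$ that is positive on $LC$ for all its elements $L$.

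List all pairs formed by one of these subsets and a vertex of its simplex as $(\cL_k,\zeta_k)$, $k=1,\ldots,r$. By convexity, it suffices to enforce all the sets $\cL_k\times\{\zeta_k\}$ with one pattern. This is the case $k=r$ of the following claim.

\emph{Claim $k$.} For every choice of $L_l\in\cL_l$, $l>k$, one pattern enforces $\cL_l\times\{\zeta_l\}$ for all $l\leq k$, and $(L_l,\zeta_l)$ for all $l>k$.

Claim~$0$ follows from Lemma~\ref{lem:finite}, after grouping equal matrices, because $\zeta_l^\top L_lc(L_l)>0$.

Assume Claim $k-1$ and fix $L_l$, $l>k$. Apply that claim to each $L_k\in\cL_k$. By openness and compactness, we obtain patterns $F_1,\ldots,F_p$ and compact sets $\cM_1,\ldots,\cM_p$ with union $\cL_k$, such that $F_j$ enforces $\cM_j\times\{\zeta_k\}$. In addition, every $F_j$ enforces all the requirements of Claim $k$ with $l\neq k$.

Let $e$ be the vector associated with $\cL_k$. For small $s>0$, the vector $\xi=\zeta_k-se$ is nonzero, and each $F_j$ enforces $\cM_j\times\{\xi\}$. Every pattern enforces $\cL_k\times\{se\}$, so $F_j$ also enforces $\cM_j\times\{se+2p\xi\}$. Apply Lemma~\ref{lem:layers} with $\alpha_j=1/(2p)$ and the quadruples $(\cM_j,se,2p,j)$, entering the other requirements with $\beta=0$. Since $se+\xi=\zeta_k$, Claim $k$ follows.
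\end{pf}

\subsection{The proposed global design condition}

From now on, $\Omega=\R^n\setminus\{0\}$, and $\Theta$ is a subset of $\GL$ with a metric at least as large as the usual distance. A \emph{chain} is a finite sequence of continuous maps $h_0,\ldots,h_N:\Theta\times\Sph\to\Sph$ such that
\begin{align*}
h_0=u^*,\qquad h_k^\top h_{k+1}>0,\qquad h_N=\frac{Q\sigma}{\|Q\sigma\|},
\end{align*}
for a fixed $Q\in\GL$. These maps are extended to $\Omega$ so as to be constant along rays. The next proposition converts a chain into a controller.

\begin{proposition}\label{prop:chain}
Let $n\geq3$. Assume that no two elements of $\Theta$ are proportional, that a chain exists, and that $\Xi\subset\Theta\times\Omega$ is proper. For every $\varepsilon>0$, there are a UVC law $u$ with invariant gain and a corrector $\eta$ such that $V(B,\sigma)=e^{-\eta(B,\sigma)}\|B^{-1}\sigma\|$ satisfies
\begin{align}
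&\|B^{-1}\sigma\|\leq V(B,\sigma)\leq(1+\varepsilon)\|B^{-1}\sigma\|,\label{eq:V1}\\
&\nabla V(B,\sigma)^\top Bu(\sigma)<-1\quad\text{on }\Xi.\label{eq:V2}
\end{align}
\end{proposition}
\begin{pf}
Define $\tau>0$ by $e^{3\tau}=1+\varepsilon$. Inserting normalized midpoints in a chain doubles $N$ and halves the angles between consecutive maps. We may thus assume that
\begin{align*}
\|h_{k+1}-h_k\|\leq\delta:=a/N,
\end{align*}
with $a>0$ fixed and $N$ as large as we wish. Put $\kappa=e^{3a}$ and take $N$ so large that $2\kappa\delta<1$ and
\begin{align*}
\nu^{N+1}\geq e^{-\tau},\qquad\nu:=\sqrt{1-4\kappa^2\delta^2}.
\end{align*}
This is possible because $1-\nu=O(N^{-2})$. We use the preceding results with $q=n^2$ and
\begin{align*}
C=\{H\in\R^{n\times n}:\|H-I\|\leq\delta\}.
\end{align*}
Since $\delta<1/2$, a product of at most $N$ elements of $C$ has condition number at most $((1+\delta)/(1-\delta))^N\leq\kappa$.

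We construct maps $G_k(\sigma)$, each a product of $k$ smooth invariant maps $\Omega\to C$, and correctors $\eta_k$ with $|\eta_k|\leq k\tau/N$, such that $\phi_k=\eta_k-\log\|B^{-1}\sigma\|$ satisfies
\begin{align}\label{eq:induction}
\nabla\phi_k^\top BG_kh_k>\nu^{k+1}\frac{\|G_kh_k\|}{\|B^{-1}\sigma\|}\quad\text{on }\Xi.
\end{align}
For $k=0$, take $G_0=I$ and $\eta_0=0$. The left-hand side is then $1/\|B^{-1}\sigma\|$.

Assume~\eqref{eq:induction} for some $k<N$. Let $p=G_kh_k/\|G_kh_k\|$, and define a linear map $L(B,\sigma):\R^{n\times n}\to\R^n$ and a vector $\zeta(B,\sigma)$ by
\begin{align*}
LH=BG_kHh_{k+1},\quad
\zeta=\nabla\phi_k-\frac{\nu^{k+1}B^{-\top}p}{\|B^{-1}\sigma\|}.
\end{align*}
Both $L$ and $w\zeta$ are invariant, and $L$ is admissible and of rank $n$. The matrix $H_*=I+(h_k-h_{k+1})h_{k+1}^\top$ belongs to $C$ and maps $h_{k+1}$ to $h_k$. Thus,~\eqref{eq:induction} says that $\zeta^\top LH_*>0$ on $\Xi$.

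Suppose that $L(B,\sigma)=\lambda L(B',\sigma)$, and let $h$ and $h'$ be the corresponding values of $h_{k+1}$. Evaluating at $H=vh^\top$ gives $BG_kv=\lambda(h^\top h')B'G_kv$ for all $v$. Hence $B$ and $B'$ are proportional, and so $B=B'$. In particular, $B\mapsto L(B,\sigma)$ maps the compact set $\Xi_\sigma$ homeomorphically onto a set to which Proposition~\ref{prop:selection} applies.

Lemma~\ref{lem:gluing}, with $\rho=\tau/N$, now yields $F$ and a corrector $\tilde\eta$. Put $G_{k+1}=G_kF$ and $\eta_{k+1}=\eta_k+\tilde\eta$. Then~\eqref{eq:glued} reads
\begin{align*}
\nabla\phi_{k+1}^\top BG_{k+1}h_{k+1}>\nu^{k+1}\frac{p^\top G_{k+1}h_{k+1}}{\|B^{-1}\sigma\|}.
\end{align*}
Moreover,
\begin{align*}
\|G_{k+1}h_{k+1}-G_kh_k\|\leq2\delta\|G_k\|\leq2\kappa\delta\|G_kh_k\|.
\end{align*}
The angle between $G_{k+1}h_{k+1}$ and $p$ is therefore acute, with sine at most $2\kappa\delta$. It follows that $p^\top G_{k+1}h_{k+1}\geq\nu\|G_{k+1}h_{k+1}\|$, which proves~\eqref{eq:induction} for $k+1$.

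At the last step, the function
\begin{align*}
u(\sigma)=\frac{G_Nh_N}{\|G_Nh_N\|}=\frac{G_N(\sigma)Q\sigma}{\|G_N(\sigma)Q\sigma\|}
\end{align*}
does not depend on $B$, and it has the form~\eqref{eq:uvc} with an invariant gain. Take $\eta=\eta_N-2\tau$, so that $V=e^{2\tau-\phi_N}$. Since $e^\tau\leq e^{-\eta}\leq e^{3\tau}$, the bounds~\eqref{eq:V1} hold. Finally,~\eqref{eq:induction} gives $\nabla V^\top Bu<-e^{-\eta}\nu^{N+1}\leq-1$ on $\Xi$.
\end{pf}

We can now solve Problem~\ref{problem:global}.

\begin{theorem}\label{thm:global}
Let $n\geq3$, and let $\cB\subset\GL$ be nonempty and compact. The following statements are equivalent.
\begin{itemize}
\item[(a)] One memoryless law makes the origin of~\eqref{eq:plant} asymptotically stable for every $B\in\cB$, and the regions of attraction contain a common neighborhood of the origin.
\item[(b)] Conditions (C1) and (C2) hold.
\item[(c)] For every $\varepsilon>0$, there is a UVC law, with $K(2\sigma)=K(\sigma)$, that is $\varepsilon$-optimal on $\R^n$ for every $B\in\cB$.
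\end{itemize}
\end{theorem}
\begin{pf}
We may assume that $\cB=\hat\cB$. Clearly, (c) implies (a).

\emph{(b) implies (c).} Let $\Theta=\cB$ and $\Xi=\Theta\times\Omega$, with $\Gamma$ generated by $\sigma\mapsto2\sigma$. By (C1), no two elements of $\Theta$ are proportional. By (C2), $u^*$ is homotopic to some $f(\sigma)$. Following this homotopy backward at a fixed $B_0\in\cB$ deforms $f$ into $u^*(B_0,\cdot)$. By uniform continuity, a fine sampling of the combined homotopy is a chain with $Q=-B_0^{-1}$.

Apply Proposition~\ref{prop:chain} and put $V(B,0)=0$. Along a solution, $V$ is continuous, and $\dot V<-1$ whenever $\sigma\neq0$. Hence, every solution reaches the origin and cannot leave it, and $V(t)\leq\max\{0,V(0)-t\}$. Together with~\eqref{eq:V1}, this gives~\eqref{eq:optimal}.

\emph{(a) implies (b).} Suppose that $B$ and $-B$ both belong to $\cB$. Take a solution for $B$ that goes from some $\sigma_0\neq0$ toward the origin. Reversing time gives solutions for $-B$ that start arbitrarily close to the origin and reach $\sigma_0$. This contradicts stability, so (C1) holds.

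For (C2), we adapt a classical homotopy argument~\cite{kz}; a parametric version for smooth vector fields is given in~\cite{kvalheim}. After rescaling $\sigma$, assume that the closed unit ball $E$ lies in all the regions of attraction. Let $u_k$ be the mollification of the law at radius $1/k$, and let $\Phi_t^{B,k}$ be the flow of $Bu_k$. We use two standard facts. For fixed $B$, the Filippov solutions starting in $E$ are uniformly bounded and converge uniformly to zero~\cite{teel}. On any bounded time interval, the trajectories of $B'u_k$ starting in $E$ exist and are uniformly close to such solutions, if $B'$ is close to $B$ and $k$ is large~\cite[\S8]{filippov}.

Consequently, there is $T_B>0$ such that, for these $B'$ and $k$, the map $\Phi_t^{B',k}$ sends $E$ into its interior for $t\in[T_B,2T_B]$. By iteration, it does so for all $t\geq T_B$. Since $\cB$ is compact, we can fix $k$ and $T$ such that
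\begin{align*}
\Phi_t^{B,k}(E)\subset\mathrm{int}\,E,\qquad\forall t\geq T,\ \forall B\in\cB.
\end{align*}
In particular, no point of $\Sph$ is an equilibrium or a periodic point of these flows. Therefore,
\begin{align*}
(\Phi_t^{B,k}(\sigma)-\sigma)/t,\qquad0\leq t\leq T,
\end{align*}
is a nonvanishing homotopy on $\cB\times\Sph$, with value $Bu_k(\sigma)$ at $t=0$. Its value at $t=T$ has a negative inner product with $\sigma$, so it can be continued along a segment to $-\sigma$ without vanishing. Multiplying by $B^{-1}$ and normalizing, we obtain a homotopy from $u_k/\|u_k\|$ to $u^*$. This is (C2).
\end{pf}

\begin{remark}
The value $\varepsilon=0$ is impossible if $\hat\cB$ has more than one element, since exact optimality forces $u=u^*(B,\cdot)$. By Remark~\ref{rem:conditions}, Theorem~\ref{thm:global} applies to every polytope in $\GL$, $n\geq3$. Thus, for the square plants of this order in~\cite{coutinho}, and under the bound $\|u\|\leq1$, the best reaching time with a state-dependent gain is arbitrarily close to that of a known plant.
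\end{remark}

\subsection{Robustness issues related to disturbances and varying input matrices}

The relation $K(2\sigma)=K(\sigma)$ makes the stability margin the same at all scales. As a result, the controller keeps the usual insensitivity of sliding modes.

\begin{corollary}\label{cor:robust}
Let $n\geq3$, let $\cB\subset\GL$ be compact and satisfy (C1) and (C2), and let $u_0$ be a law constructed in the proof of Theorem~\ref{thm:global}. There is $\gamma>0$ such that, for all $\bar d,\bar b\geq0$, the law
\begin{align*}
u=2\gamma\,(1+\bar d+\bar b\|\sigma\|)\,u_0(\sigma)
\end{align*}
makes the origin of $\dot\sigma=B(t)u+d(t)$ globally finite-time stable, for every measurable $d$ with $\|d\|\leq\bar d$ and every Lipschitz $B(t)\in\cB$ with $\|\dot B\|\leq\bar b$.
\end{corollary}
\begin{pf}
For $B\in\cB$, put $V_B(\sigma)=V(B/\|B\|,\sigma)/\|B\|$. The functions $\nabla V_B$ and $u_0$ are invariant under $\sigma\mapsto2\sigma$, and hence bounded. By~\eqref{eq:V2}, we have $\nabla V_B^\top B'u_0\leq-1/2$ for all $B'$ in a neighborhood of $B$. Cover $\cB$ by finitely many such neighborhoods, centered at matrices $B_l$, and take a smooth subordinate partition of unity $\pi_l$. The function $\tilde V=\sum_l\pi_l(B)V_{B_l}(\sigma)$ satisfies $\nabla\tilde V^\top Bu_0\leq-1/2$ for $B\in\cB$. For some $\gamma>0$, it also satisfies
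\begin{gather*}
\gamma^{-1}\|\sigma\|\leq\tilde V\leq\gamma\|\sigma\|,\\
\|\nabla\tilde V\|\leq\gamma,\qquad\|\partial\tilde V/\partial B\|\leq\gamma\|\sigma\|.
\end{gather*}
For almost all times with $\sigma\neq0$, its derivative along a solution is at most
\begin{align*}
-\gamma(1+\bar d+\bar b\|\sigma\|)+\gamma\bar d+\gamma\bar b\|\sigma\|=-\gamma,
\end{align*}
and the claim follows.
\end{pf}

\section{Local Unit Vector Control Design}
\label{sec:local}

The existence of a sliding mode is classically a local property: trajectories must reach $\sigma=0$ from some neighborhood of it~\cite{utkin}. This suggests a second problem for the undisturbed system~\eqref{eq:plant}, in which $\cB$ need not be compact.

\begin{problem}\label{problem:local}
Determine the sets $\cB$ for which one memoryless law makes the origin of~\eqref{eq:plant} locally asymptotically stable for every $B\in\cB$, with a region of attraction that may depend on $B$.
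\end{problem}

\subsection{The proposed local design condition}

We solve this problem for countable unions of compact sets. This class includes all open, closed, and semialgebraic subsets of $\GL$. The idea is to cut $\cB$ into pieces on which a chain exists, and to serve more and more of each piece as $\sigma$ approaches the origin.

\begin{theorem}\label{thm:local}
Let $n\geq3$, and let $\cB\subset\GL$ be a nonempty countable union of compact sets. The following statements are equivalent.
\begin{itemize}
\item[(a)] One memoryless law makes the origin of~\eqref{eq:plant} locally asymptotically stable for every $B\in\cB$.
\item[(b)] Condition (C1) holds, and all matrices in $\cB$ have determinants of the same sign.
\item[(c)] For every $\varepsilon>0$, there is a UVC law that is $\varepsilon$-optimal for every $B\in\cB$ on a neighborhood of the origin depending on $B$.
\end{itemize}
\end{theorem}
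\begin{pf}
Clearly, (c) implies (a). If (a) holds, every two-element subset of $\cB$ satisfies statement (a) of Theorem~\ref{thm:global}. That theorem and Remark~\ref{rem:conditions} give (b).

Assume (b). For $B\in\hat\cB$, write the polar decomposition $-B^{-1}=Q_BP_B$, with $Q_B$ orthogonal and $P_B$ symmetric positive definite. The map $B\mapsto Q_B$ is continuous, and its values on $\hat\cB$ lie in one connected component of the orthogonal group. This component is compact and path-connected. Hence, it contains a sequence $Q_1,\ldots,Q_s$ with $\|Q_{l+1}-Q_l\|\leq1$ such that each of its points is within distance one of some $Q_l$.

Let $l(B)$ be the first index with $\|Q_B-Q_l\|\leq1$. Let $\Theta$ be the set $\hat\cB$ with the metric
\begin{align*}
\|B-B'\|+|l(B)-l(B')|.
\end{align*}
By (C1), no two elements of $\Theta$ are proportional. Each level set of $l(\cdot)$ is the intersection of $\hat\cB$ with a closed and an open subset of $\GL$, so it is a countable union of compact sets. The new metric agrees with the usual one on each level set. Therefore, $\Theta=\bigcup_{k\geq1}\Theta_k$, with each $\Theta_k$ compact in $\Theta$.

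For $\sigma\in\Sph$, define
\begin{gather*}
h_0=u^*=\frac{Q_BP_B\sigma}{\|P_B\sigma\|},\qquad h_1=Q_B\sigma,\\
h_{1+k}=Q_{\max\{l(B),k\}}\,\sigma,\qquad k=1,\ldots,s.
\end{gather*}
These maps are continuous on $\Theta\times\Sph$. We have $h_0^\top h_1>0$ because $P_B$ is positive definite. The other consecutive maps are unit vectors at distance at most one, so their inner products are positive too. The last map is $Q_s\sigma$. We have thus obtained a chain.

Let $\Gamma$ be trivial, and define
\begin{align*}
\Xi=\bigcup_{k\geq1}\Theta_k\times\{\sigma:0<\|\sigma\|\leq2^{-k}\}.
\end{align*}
Only finitely many terms occur over a compact subset of $\Omega$, so $\Xi$ is proper. Apply Proposition~\ref{prop:chain}. If $B\in\Theta_k$ and
\begin{align*}
(1+\varepsilon)\|B^{-1}\sigma(0)\|<2^{-k},
\end{align*}
then $V(0)<2^{-k}$. Since $\|B\|=1$, we have $\|\sigma\|\leq V$. Hence, the solution stays in the ball where~\eqref{eq:V2} holds, and~\eqref{eq:optimal} follows as in the proof of Theorem~\ref{thm:global}.
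\end{pf}

\begin{corollary}\label{cor:det}
Let $\varepsilon>0$. For odd $n\geq3$, one UVC law is locally $\varepsilon$-optimal for every $B$ with $\det B>0$. For even $n\geq4$, one UVC law is locally $\varepsilon$-optimal for every $B$ with $\det B>0$ whose first nonzero entry is positive. The neighborhoods depend on $B$. No memoryless law locally stabilizes a strictly larger subset of $\GL$ in either case.
\end{corollary}
\begin{pf}
Both sets are semialgebraic and satisfy statement (b) of Theorem~\ref{thm:local}. Any additional matrix either has a negative determinant or is the negative of a matrix in the set.
\end{pf}

Thus, in odd dimensions, the scalar rule recalled in the Introduction survives locally. One sign suffices for finite-time convergence, and the reaching time is as close to the minimum as desired.

\subsection{Issues related to the planar case}

The assumption $n\geq3$ cannot be dropped. The following set satisfies statement (b) of both theorems.

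\begin{proposition}\label{prop:planar}
Let $n=2$, and let $B_j$ be the rotation by $2\pi j/3$, $j=0,1,2$. No memoryless law makes the origin of~\eqref{eq:plant} locally asymptotically stable for all three matrices.
\end{proposition}
\begin{pf}
Suppose that such a law exists. Identify $\R^2$ with $\mathbb{C}$, and take indices modulo three. By the converse Lyapunov theorem of~\cite{teel}, each closed loop has a smooth function $V_j$, positive definite and proper on its open region of attraction, such that $\nabla V_j(x)^\top B_jv<0$ for all $x\neq0$ and all $v$ in the Filippov set of the law at $x$. A partition of unity then gives a smooth $f$ on a punctured disc with $\nabla V_j^\top B_jf<0$ for all $j$.

The set $\{(x,y):V_j(y)<V_j(x)\}$ deformation retracts onto its subset $\{y=0\}$, by moving $y$ along the flow of $-\nabla V_j$. Hence, the nonvanishing function $1-y/x$ has a unique continuous argument $a_j(x,y)$ on this set with $a_j(x,0)=0$. For small $t>0$, the number
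\begin{align*}
\alpha_j(x)=a_j(x,x+tB_jf(x))
\end{align*}
is defined and independent of $t$. It is a continuous argument of $-B_jf(x)/x$. Therefore, $\alpha_{j+1}-\alpha_j$ is a constant congruent to $2\pi/3$ modulo $2\pi$.

Let $x$ maximize $V_{j+1}$ on a small sublevel set $\{V_j\leq r\}$. The gradients do not vanish away from the origin. Thus, $V_j(x)=r$, the two gradients at $x$ are positive multiples of each other, and $V_{j+1}<V_{j+1}(x)$ on the connected set $\{V_j<r\}$. On this set, $a_j(x,\cdot)$ and $a_{j+1}(x,\cdot)$ coincide. All vectors of the segment joining $B_jf(x)$ and $B_{j+1}f(x)$ point strictly into this set at $x$. Following the argument along that segment gives $|\alpha_{j+1}(x)-\alpha_j(x)|<\pi$.

Each of the three differences must then equal $2\pi/3$. This is impossible, since their sum is zero.
\end{pf}

\section{Examples}
\label{sec:examples}

The two examples below are analytical. They are variants, with three states and three inputs, of the visual servo and underwater vehicle models considered in~\cite{coutinho}.

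\subsection{Example~1: Spatial visual servo system}

Let $\sigma\in\R^3$ be the position error of an end-effector, measured in the frame of an uncalibrated camera. The matrix $B$ is a rotation about an unknown axis by an angle of at most $\Delta$.

No constant-gain UVC works if $\Delta\geq\pi/2$. Indeed, given $K$, let $a$ be a real unit eigenvector of $K^\top$, and let $R_\pm$ be the rotations by $\pm\pi/2$ about $a$. The plane orthogonal to $a$ is invariant under $K$ and $R_\pm$, and $R_-=-R_+$ on it. On that plane, the two closed loops are time reversals of each other. Designs based on a common Lyapunov function fail as well, because $R_++R_-=2aa^\top$ is singular.

Condition (C1) holds for every $\Delta$, since $\det(-B)=-1$. If $\Delta<\pi$, scaling the angle to zero contracts the set, so (C2) holds. By Theorem~\ref{thm:global}, one UVC law reaches the origin from every initial condition in time at most $(1+\varepsilon)\|\sigma(0)\|$.

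The range $\Delta<\pi$ is exact. If $\Delta=\pi$, then (C2) would make $B\mapsto-B^{-1}\sigma_0$ null-homotopic on the rotation group, for fixed $\sigma_0\in\Sph$. Its composition with the double covering by unit quaternions is a Hopf map, which is not null-homotopic. Hence, no memoryless law is globally stabilizing for all rotations. Theorem~\ref{thm:local} still provides a law that is locally finite-time stabilizing for each of them.

\subsection{Example~2: Vehicle with reversed thrusters}

Let $\sigma\in\R^3$ collect the velocities of a vehicle with three thrusters, and let
\begin{align*}
B=B_0\,\mathrm{diag}(g_1,g_2,g_3),\qquad\tfrac12\leq|g_i|\leq1,
\end{align*}
with $B_0$ known and nonsingular. Assume only that $g_1g_2g_3>0$, so that any two thrusters may have reversed polarity.

The four matrices with $|g_i|=1$ add up to zero. Consequently, the traces of the products $BK$ cannot all be negative, and no constant gain makes them all Hurwitz. However, $\cB$ is a union of four boxes with disjoint normalizations and a common sign of the determinant. It satisfies (C2) by Remark~\ref{rem:conditions}, and (C1) because $n$ is odd. Theorem~\ref{thm:global} gives one globally $\varepsilon$-optimal law, and Corollary~\ref{cor:robust} makes it reject bounded disturbances. No fault detection is involved. If even one plant with $g_1g_2g_3<0$ is added, Theorem~\ref{thm:local} rules out every memoryless law, even locally.

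\section{Conclusion}
\label{sec:conclusion}

For square nonsingular input matrices of order at least three, we have characterized the uncertainty sets that one memoryless law can stabilize. The global criterion applies to compact sets and consists of a time-reversal condition and a homotopy condition. The local criterion applies to countable unions of compact sets, and there the homotopy condition reduces to the sign of the determinant. In both cases, whenever stabilization is possible, a unit vector law achieves it with an arbitrarily small relative loss of reaching time.

These results identify the limits of memoryless design and do not replace LMI synthesis in practice. The gains constructed here oscillate on very fine spatial scales, and we have not estimated the constant $\gamma$ of Corollary~\ref{cor:robust} or the required sensor resolution. Such estimates, an exact criterion for $n=2$, and an exact criterion for over-actuated plants are left for future work.

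\end{document}
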